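# How far from normal can switching signed Laplacians be? Sharp thresholds for consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed Laplacians that are normal, and that achieve consensus one at a time, also achieve it under arbitrary switching. Without normality, switching can cause divergence. We determine how much non-normality can be tolerated. Consider finitely many signed Laplacians on $n\ge3$ agents, each with a positive spectral gap $g$. Consensus under arbitrary switching is guaranteed if, for each of them, the largest eigenvalue of $L^\top L-LL^\top$ is less than $4g^2/h_{n-1}^2$, where $h_{n-1}$ is the largest zero of the Hermite polynomial $He_{n-1}$. Weight balance is not required. The constant is optimal for every $n$, even among weight balanced Laplacians with eventually positive flow. The exact discrete-time threshold is given by a Charlier polynomial. If the commutator is measured in a Schatten $p$-norm, then as $n\to\infty$ the threshold is asymptotic to $2g^2/n$ for $p=\infty$ and to $2g^2/\log n$ for $p=1$. It has order $g^2/n^{1-1/p}$ for each fixed $p$ in between.

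## I. INTRODUCTION

When some agents in a network are antagonistic, consensus protocols are naturally described by the "repelling" signed Laplacian [1]. Its flow need not preserve positivity, so the convexity arguments used for cooperative networks are unavailable. Eventual positivity is a substitute, both on undirected graphs [2] and on digraphs [3].

For time-varying digraphs, Fontan, Wang, Hong, Shi and Altafini show that eventual positivity is not enough. Alternating two weight balanced protocols that have this property can lead to divergence [3, Examples 12 and 14]. They also prove that this cannot happen if all the matrices are normal [3, Theorems 7 and 8]. See [4] for the cooperative case and [5] for general switched normal systems.

Normality is an attractive hypothesis because each mode can be tested separately. Common Lyapunov functions [3] and bounds on commutators between different modes [6] require knowledge of the whole family. However, normality is a system of equations in the edge weights, and almost any perturbation destroys it. It is then natural to ask how large $L^\top L-LL^\top$ may be, relative to the spectral gap, before the conclusion of [3] fails.

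This paper has two goals:

1. to find the exact threshold for the largest eigenvalue of this commutator, for every $n\ge 3$, in continuous and in discrete time;
2. to find how the threshold scales with $n$ in each Schatten norm.

Both require comparing the spectrum of a matrix with that of its symmetric part, a comparison that also arises in the study of scalability of consensus [7]. The closest earlier result we know is due to Henrici [8]. It places the field of values of a $d\times d$ matrix $A$ within $O(d^{3/4})\|A^*A-AA^*\|_F^{1/2}$ of the convex hull of the eigenvalues. This yields tolerances of order $n^{-3/2}$ in the Frobenius norm and $n^{-2}$ in the spectral norm. We replace $d^{3/4}$ by the optimal $d^{1/4}$, and show that the true tolerances have orders $n^{-1/2}$ and $n^{-1}$. The dimension-free bound on the distance to a normal matrix [9] does not answer our question, because the nearby normal matrix may be unstable.

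The exact thresholds come from an extremal property. Among matrices with a given spectral radius and with $A^*A-AA^*\preceq cI$, the norm is largest for a shifted truncation of the creation operator of the harmonic oscillator. This resembles the theorem of Haagerup and de la Harpe [10], in which the truncated shift has the largest numerical radius among nilpotent contractions. The form of our bound was suggested by an analogy with Sakai's estimate for Hele-Shaw flows [11], which is not used in the proofs.

Section II collects preliminary facts. Section III treats a single matrix and Section IV the switching protocols. Schatten norms are considered in Section V and bipartite consensus in Section VI. The longer proofs are in the appendices.

## II. PRELIMINARY MATERIAL

*Notations.* Let $A$ be a complex square matrix. Its Hermitian part is $A_s=(A+A^*)/2$, with eigenvalues $\mu_1(A)\ge\mu_2(A)\ge\cdots$, and $\omega(A)=\mu_1(A)$. The spectral radius is $\rho(A)$, and $\alpha(A)$ is the largest real part of an eigenvalue. The Schatten norm $\|A\|_p$ is the $\ell^p$ norm of the singular values. Thus $\|A\|_2$ is the Frobenius norm and $\|A\|=\|A\|_\infty$ is the spectral norm. Vectors carry the Euclidean norm, and logarithms are natural. We set
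$$\Gamma(A)=A^*A-AA^*,\qquad c(A)=\lambda_{\max}(\Gamma(A)).$$
Since $\Gamma(A)$ has zero trace, $c(A)\ge0$, with equality exactly when $A$ is normal.

### A. Signed Laplacians and consensus sets

Throughout, $n\ge3$. A signed Laplacian is a matrix $L\in\mathbb R^{n\times n}$ with $L\mathbf 1=0$. Its discrete-time counterpart is a real matrix $W$ with $W\mathbf 1=\mathbf 1$. They are *weight balanced* if their transposes satisfy the same equations. We call $-L$ *eventually exponentially positive* (EEP) if $e^{-Lt}$ is entrywise positive for all large $t$. A weight balanced $W$ is *eventually doubly stochastic* (EDS) if $W^t$ is entrywise positive for all large $t$.

Given finite sets $\mathbb L=\{L_k\}$ and $\mathbb W=\{W_k\}$, the protocols are
$$\dot{\mathbf x}=-L_{\sigma(t)}\mathbf x,\qquad \mathbf x(t+1)=W_{\sigma(t)}\mathbf x(t),\tag{1}$$
where $\sigma$ switches finitely often on bounded intervals. As in [3], the set is a *consensus set* if every trajectory converges to a multiple of $\mathbf 1$, for every $\sigma$.

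Let the rows of $Q\in\mathbb R^{(n-1)\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. Write $\bar L=QLQ^\top$ and $\bar W=QWQ^\top$, so that $QL=\bar LQ$ and $QW=\bar WQ$. The *spectral gaps* are
$$g(L)=-\alpha(-\bar L),\qquad g(W)=1-\rho(\bar W).$$
A single protocol achieves consensus exactly when its gap is positive. The EEP and EDS properties imply a positive gap [3].

### B. Matrix theory

In the orthonormal basis formed by $\mathbf 1/\sqrt n$ and the rows of $Q$, both $-L$ and $W$ have the form
$$M=\begin{bmatrix}\zeta&\mathbf u^*\\0&A\end{bmatrix},\tag{2}$$
with $A=-\bar L$ or $A=\bar W$. Weight balance means $\mathbf u=0$.

**Lemma 1.** *For every complex matrix of the form (2),*
$$c(A)\le c(M),\qquad \|\Gamma(A)\|_1\le\|\Gamma(M)\|_1,\qquad \|\Gamma(A)\|_p\le2\|\Gamma(M)\|_p\quad(1\le p\le\infty).$$

The next lemma links switching to $\omega$ and to the norm. Its first part is the usual quadratic Lyapunov argument [3], [4].

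**Lemma 2.**

1. *If $\omega(-\bar L_k)\le-\gamma<0$ for all $k$, then $\mathbb L$ is a consensus set and $\|Q\mathbf x(t)\|\le e^{-\gamma t}\|Q\mathbf x(0)\|$. If $\|\bar W_k\|<1$ for all $k$, then $\mathbb W$ is a consensus set.*
2. *Let $A$ be real of order $n-1$, with $\alpha(A)<0\le\omega(A)$. There are weight balanced Laplacians $L_1,L_2$, orthogonally similar to $\mathrm{diag}(0,-A)$ and with $-L_1,-L_2$ EEP, that do not form a consensus set.*
3. *Let $A$ be real of order $n-1$, with $\rho(A)<1\le\|A\|$. There are two EDS matrices, orthogonally similar to $\mathrm{diag}(1,A)$, that do not form a consensus set.*

*If $\omega(A)>0$ in part 2, or $\|A\|>1$ in part 3, the pair can be chosen so that a periodic signal produces an unbounded trajectory.*

Both lemmas are proved in Appendix A.

## III. NEARLY NORMAL TIME-INVARIANT PROTOCOLS

Let $J_d$ be the $d\times d$ matrix whose only nonzero entries are $[J_d]_{k+1,k}=\sqrt k$. Then
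$$\Gamma(J_d)=\mathrm{diag}(1,\dots,1,1-d).$$
The characteristic polynomial of $J_d+J_d^\top$ is the Hermite polynomial $He_d$, defined by $He_0=1$, $He_1=x$ and $He_{k+1}=xHe_k-kHe_{k-1}$. Its largest zero $h_d=2\omega(J_d)$ satisfies $h_d\le2\sqrt{d-1}$ and $h_d\sim2\sqrt d$.

**Theorem 1.** *Let $A\in\mathbb C^{d\times d}$ satisfy $A^*A-AA^*\preceq cI$. Then*
$$\|A\|\le\big\|\rho(A)I+\sqrt c\,J_d\big\|,\tag{3}$$
$$\omega(A)\le\alpha(A)+\tfrac12h_d\sqrt c.\tag{4}$$
*Equality holds for $A=aI+\sqrt c\,J_d$, with $a\ge0$ in (3) and $a\in\mathbb R$ in (4).*

Inequality (4) treats every eigenvalue as if it were the rightmost one. The following variant uses the whole spectrum.

**Proposition 1.** *Under the same hypothesis, for every $x>\alpha(A)$,*
$$\omega(A)\le x+\frac c4\sum_{j=1}^d\frac1{x-\mathrm{Re}\,\lambda_j(A)}.$$

A Laplacian can achieve consensus without $-L$ being EEP, because its left null vector need not be positive [3, Example 2]. Near normality excludes this.

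**Corollary 1.** *If $g(L)>0$ and $c(L)\le g(L)^2/(4n)$, then $-L$ is EEP.*

See Appendix B for the three proofs.

## IV. CONSENSUS ON TIME-VARYING SIGNED DIGRAPHS

### A. Problem formulation

**Problem of interest:** for which values of the gap and of $c(\cdot)$ is every finite set of matrices with those values a consensus set for (1)?

The normal case of [3] is $c=0$. The question concerns a whole class of matrices, so a particular set may be a consensus set while lying above the threshold.

### B. Continuous-time protocol

**Theorem 2.** *Suppose that every $L_k\in\mathbb L$ has $g(L_k)>0$ and*
$$c(L_k)<\frac{4}{h_{n-1}^2}\,g(L_k)^2.\tag{5}$$
*Then $\mathbb L$ is a consensus set, and $\|Q\mathbf x\|$ decays at rate at least $\min_k\big(g(L_k)-\frac12h_{n-1}\sqrt{c(L_k)}\big)$.*

*Conversely, let $g>0$ and $c\ge4g^2/h_{n-1}^2$. There are two weight balanced Laplacians with $-L_k$ EEP, $g(L_k)=g$ and $c(L_k)=c$ that do not form a consensus set. If $c>4g^2/h_{n-1}^2$, they can be chosen to diverge under periodic switching.*

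*Proof.* Lemma 1 and (4) give $\omega(-\bar L_k)\le-g(L_k)+\frac12h_{n-1}\sqrt{c(L_k)}$, so part 1 of Lemma 2 applies. For the converse, apply part 2 to $A=-gI+\sqrt c\,J_{n-1}$. ∎

The constant in (5) equals $4$, $4/3$ and $4/(3+\sqrt6)$ for $n=3,4,5$. It is always at least $1/(n-2)$, and it is asymptotic to $1/n$.

**Example 1.** The weight balanced Laplacians
$$L_1=\begin{bmatrix}1&0&-1\\-2&3&-1\\1&-3&2\end{bmatrix},\qquad L_2=\begin{bmatrix}0&1&-1\\-3&4&-1\\3&-5&2\end{bmatrix}$$
both have spectrum $\{0,3,3\}$, so (5) reads $c<36$. Since $c(L_1)=12$, adding $L_1$ to any finite set of normal Laplacians with positive gaps gives a consensus set. In contrast, $c(L_2)=48$, and the symmetric part of $L_2$ is indefinite. Fast alternation of $L_2$ and $L_2^\top$ diverges. □

The number of agents can be replaced by an effective number of slow modes.

**Corollary 2.** *Suppose that every $L\in\mathbb L$ has $g(L)>0$ and*
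$$c(L)\sum_{j=1}^{n-1}\frac1{\mathrm{Re}\,\lambda_j(\bar L)}<g(L).$$
*Then $\mathbb L$ is a consensus set. This becomes false for large $n$ if the right side is multiplied by any constant greater than $1$.*

*Proof.* Take $A=-\bar L$ and $x=-g(L)/2$ in Proposition 1. Each denominator is at least $\mathrm{Re}\,\lambda_j(\bar L)/2$, so $\omega(A)<0$ and Lemma 2 applies. For the critical pairs in Theorem 2, the left side equals $4(n-1)g/h_{n-1}^2$, which tends to $g$. ∎

### C. Discrete-time protocol

Define $R_d(\rho,c)=\|\rho I+\sqrt c\,J_d\|$. Appendix B shows that $R_d(\rho,c)^2$ is the largest zero of $P_d$, where
$$P_0=1,\qquad P_{k+1}(x)=xP_k(x-c)-\rho^2P_k(x).\tag{6}$$
For $c>0$, these are multiples of the Charlier polynomials with parameter $\rho^2/c$ in the variable $x/c$.

**Theorem 3.** *If $R_{n-1}(\rho(\bar W_k),c(W_k))<1$ for every $k$, then $\mathbb W$ is a consensus set.*

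*Conversely, let $0\le\rho<1$ and $c\ge0$ satisfy $R_{n-1}(\rho,c)\ge1$. There are two EDS matrices with $\rho(\bar W_k)=\rho$ and $c(W_k)=c$ that do not form a consensus set. If $R_{n-1}(\rho,c)>1$, they can be chosen to diverge under periodic switching.*

*Proof.* Combine Lemma 1, (3) and part 1 of Lemma 2. For the converse, apply part 3 to $A=\rho I+\sqrt c\,J_{n-1}$. ∎

**Remark 1.** Since $\|J_{n-1}\|=\sqrt{n-2}$, a simpler sufficient condition is $g(W_k)>\sqrt{(n-2)\,c(W_k)}$ for all $k$.

## V. OTHER MEASURES OF NON-NORMALITY

The matrix $\Gamma(J_d)$ has one large negative eigenvalue, which $c(\cdot)$ ignores. Bounding a norm of the commutator therefore leads to different thresholds.

**Theorem 4.** *Let $M$ be a complex matrix of order $n$ of the form (2). Then*
$$\omega(A)\le\alpha(A)+\kappa_p(n)\,\|\Gamma(M)\|_p^{1/2},\tag{7}$$
$$\|A\|\le\rho(A)+(\kappa_p(n)+3)\,\|\Gamma(M)\|_p^{1/2},\tag{8}$$
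*where*
$$\kappa_1(n)=\sqrt{\tfrac12\log n},\qquad \kappa_\infty(n)=\sqrt{n/2}+3n^{1/3},$$
*and $\kappa_p(n)=K_p\,n^{(1-1/p)/2}$ for $1<p<\infty$, with $K_p$ depending only on $p$.*

**Remark 2.** Take $M=\mathrm{diag}(0,e^{i\theta}A)$ for all $\theta$. Then (7) bounds the distance from any point of the field of values of $A$ to the convex hull of its spectrum. The case $p=2$ is the improvement of [8] stated in the Introduction.

Let $\tau_p(n)$ be the supremum of the numbers $\tau$ with the following property: every finite set of signed Laplacians of order $n$ with $g(L_k)>0$ and $\|\Gamma(L_k)\|_p\le\tau g(L_k)^2$ is a consensus set.

**Theorem 5.** *We have $\tau_p(n)\ge\kappa_p(n)^{-2}$ for all $n\ge3$. As $n\to\infty$,*
$$\tau_1(n)\sim\frac2{\log n},\qquad \tau_\infty(n)\sim\frac2n,\qquad \tau_p(n)=\Theta\big(n^{-(1-1/p)}\big)\ \text{ for fixed }1<p<\infty.$$
*The same asymptotics hold in discrete time, with $W_k$ in place of $L_k$. They also hold if only weight balanced EEP, respectively EDS, protocols are admitted.*

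Appendix C contains both proofs. In particular, no Schatten norm gives a tolerance independent of the network size, although the trace norm loses only a logarithm.

## VI. EXTENSION TO BIPARTITE CONSENSUS

The bipartite protocols of [3] use $SL_kS$ or $SW_kS$, where $S$ is a common diagonal matrix with entries $\pm1$. This change of basis is orthogonal, so it preserves the spectra of the matrices and of their commutators. Theorems 2, 3 and 5 therefore give the same thresholds for bipartite consensus with a common signature.

## VII. CONCLUSIONS

The normality hypothesis for switching signed networks has an exact margin, given by Hermite zeros in continuous time and Charlier zeros in discrete time. The resulting tests involve one mode at a time and do not require weight balance.

The examples showing optimality have no sparsity constraint, so a prescribed graph may allow a larger margin. We have not determined the leading constant of $\tau_p(n)$ for $1<p<\infty$.

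## APPENDIX A: PRELIMINARY LEMMAS

**Proof of Lemma 1.** The diagonal blocks of $\Gamma(M)$ are $-\|\mathbf u\|^2$ and $\Gamma(A)+\mathbf u\mathbf u^*$. The second block gives $\Gamma(A)\preceq c(M)I$. Moreover,
$$\|\Gamma(A)\|_p\le\|\Gamma(A)+\mathbf u\mathbf u^*\|_p+\|\mathbf u\|^2.$$
Each term on the right is at most $\|\Gamma(M)\|_p$. For $p=1$, their sum is the trace norm of the block diagonal part of $\Gamma(M)$, hence at most $\|\Gamma(M)\|_1$. ∎

**Proof of Lemma 2.** *Part 1.* The vector $\mathbf y=Q\mathbf x$ obeys $\dot{\mathbf y}=-\bar L_\sigma\mathbf y$, so $\frac{d}{dt}\|\mathbf y\|^2\le-2\gamma\|\mathbf y\|^2$. Hence $\dot{\mathbf x}=-L_\sigma Q^\top\mathbf y$ is integrable, and $\mathbf x$ converges to an element of $\ker Q=\mathrm{span}(\mathbf 1)$. In discrete time, $\mathbf y$ decays geometrically and the increments $(W_\sigma-I)Q^\top\mathbf y$ are summable.

*Parts 2 and 3.* For a symmetric orthogonal $U$ to be chosen, put $A_1=A$ and $A_2=UAU$. Set
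$$L_k=-Q^\top A_kQ\qquad\text{or}\qquad W_k=\mathbf 1\mathbf 1^\top/n+Q^\top A_kQ.$$
These matrices are weight balanced. Their flows $e^{-L_kt}$ or $W_k^t$ tend to $\mathbf 1\mathbf 1^\top/n$, so they are eventually positive. The vector $Q\mathbf x$ evolves by switching between $A_1$ and $A_2$.

In discrete time, take real unit vectors with $A\mathbf v=\|A\|\mathbf v'$, and let $U$ exchange $\mathbf v$ and $\mathbf v'$. Then $A_2A_1\mathbf v=\|A\|^2\mathbf v$. This proves part 3 and the corresponding divergence claim.

In continuous time with $\omega(A)>0$, we have $\|e^{tA}\|>1$ for small $t>0$. The same construction then applies to $e^{tA}$.

Finally, suppose $\omega(A)=0$. Take a real unit vector with $\mathbf v^\top A\mathbf v=0$ and put $U=2\mathbf v\mathbf v^\top-I$. Then $(A_1+A_2)\mathbf v=0$. The matrices $T(t)=e^{tA_2}e^{tA_1}$ satisfy $\|T(t)\|\le1$ and $\|T(t)\mathbf v-\mathbf v\|\le Ct^2$ for $0\le t\le1$. Use successive durations $t_j=\varepsilon/j$. Their sum diverges, so the signal is admissible. For small $\varepsilon$ and all $j$,
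$$\|T(t_j)\cdots T(t_1)\mathbf v-\mathbf v\|\le C\sum_{i\ge1}t_i^2<\tfrac12 .$$
Thus $Q\mathbf x$ does not tend to zero. ∎

## APPENDIX B: THE ONE-SIDED BOUNDS

By unitary invariance, we take $A$ lower triangular, with diagonal entries $\lambda_1,\dots,\lambda_d$. In this appendix and the next, $A_k$ is its leading $k\times k$ block and $X_k$ is the block below $A_k$, which we call a *corner*. The leading $k\times k$ block of $\Gamma(A)$ is
$$\Gamma(A_k)+X_k^*X_k.\tag{9}$$
Its trace is $\|X_k\|_2^2$, an identity that also underlies [8]. Let $\mathbf b_k^*$ be the first row of $X_k$. If $\Gamma(A)\preceq cI$, then (9) gives
$$A_k^*A_k+\mathbf b_k\mathbf b_k^*\preceq A_kA_k^*+cI.\tag{10}$$

**Proof of Theorem 1.** Put $\rho=\rho(A)$ and $E=\rho I+\sqrt c\,J_d$. Its leading blocks satisfy $\Gamma(E_k)=c(I-k\mathbf e_k\mathbf e_k^\top)$, and its vector $\mathbf b_k$ is $\sqrt{ck}\,\mathbf e_k$. So $E$ satisfies (10) with equality for all $k<d$.

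We prove by induction on $k$ that
$$\mathrm{tr}\,(A_k^*A_k)^\ell\le\mathrm{tr}\,(E_k^*E_k)^\ell\qquad\text{for all integers }\ell\ge0.\tag{11}$$
For $k=1$, this follows from $|\lambda_1|\le\rho$.

Write $B=A_k^*A_k$, $\mathbf b=\mathbf b_k$ and $D_k(y)=\det(I-yB)$. We have
$$A_{k+1}^*A_{k+1}=\begin{bmatrix}B&0\\0&0\end{bmatrix}+\begin{bmatrix}\mathbf b\\ \bar\lambda_{k+1}\end{bmatrix}\begin{bmatrix}\mathbf b\\ \bar\lambda_{k+1}\end{bmatrix}^*.$$
The determinant formula for a rank-one update gives
$$D_{k+1}(y)=\det\big(I-y(B+\mathbf b\mathbf b^*)\big)-y|\lambda_{k+1}|^2D_k(y).\tag{12}$$
Introduce the formal power series
$$f_k=-\log D_k=\sum_{\ell\ge1}\frac{y^\ell}\ell\,\mathrm{tr}\,B^\ell,\qquad u_k=\sum_{\ell\ge1}\frac{y^\ell}\ell\Big(\mathrm{tr}\,(B+\mathbf b\mathbf b^*)^\ell-\mathrm{tr}\,B^\ell\Big).$$
Then (12) reads $D_{k+1}=D_k\,(e^{-u_k}-y|\lambda_{k+1}|^2)$, that is,
$$f_{k+1}=f_k+u_k+\sum_{j\ge1}\frac1j\Big(y|\lambda_{k+1}|^2e^{u_k}\Big)^j.\tag{13}$$

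The matrices $A_kA_k^*$ and $B$ have the same eigenvalues. By (10) and Weyl's monotonicity theorem,
$$0\le\mathrm{tr}\,(B+\mathbf b\mathbf b^*)^\ell-\mathrm{tr}\,B^\ell\le\mathrm{tr}\,(B+cI)^\ell-\mathrm{tr}\,B^\ell=\sum_{i=0}^{\ell-1}\binom\ell i c^{\ell-i}\,\mathrm{tr}\,B^i.$$
For $E$, the second inequality is an equality. By the induction hypothesis, the coefficients of $f_k$ and $u_k$ are therefore nonnegative and no larger than their counterparts for $E$.

Every coefficient on the right of (13) is a polynomial with nonnegative coefficients in these numbers and in $|\lambda_{k+1}|^2\le\rho^2$. This proves (11) for $k+1$. Taking $k=d$, extracting roots of order $2\ell$ and letting $\ell\to\infty$ gives (3).

For (4), apply (3) to $tI+A$, which has the same commutator as $A$. As $t\to+\infty$,
$$\|tI+A\|=t+\omega(A)+o(1),\qquad \rho_t:=\rho(tI+A)=t+\alpha(A)+o(1),$$
$$\|\rho_tI+\sqrt c\,J_d\|=\rho_t+\sqrt c\,\omega(J_d)+o(1).$$
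This gives (4). The equality cases are immediate. ∎

Applied to $E$ with $y=1/x$, identity (12) shows that the polynomials $\det(xI-E_k^\top E_k)$ satisfy (6).

**Proof of Proposition 1.** We use a moving barrier, in the manner of Batson, Spielman and Srivastava [12]. Put $t=c/4$, $a_j=\mathrm{Re}\,\lambda_j$ and $H_k=(A_k)_s$. Define
$$G_k(y)=\mathrm{tr}\,(yI-H_k)^{-1},\qquad \varphi_k=\sum_{j\le k}\frac1{x-a_j},\qquad x_k=x+t\varphi_k.$$
We claim that $x_k>\omega(A_k)$ and $G_k(x_k)\le\varphi_k$. This is clear for $k=1$, and the case $k=d$ proves the proposition.

Assume the claim for $k$. Let $\mathbf v_j$ be orthonormal eigenvectors of $H_k$, with eigenvalues $\mu_j$. Since $\Gamma(A_k)=2(H_kA_k-A_kH_k)$, we have $\mathbf v_j^*\Gamma(A_k)\mathbf v_j=0$. Hence (10) gives $t_j:=|\mathbf b_k^*\mathbf v_j|^2/4\le t$.

Write $a=a_{k+1}$ and consider the Schur complement
$$r(y)=\frac{\det(yI-H_{k+1})}{\det(yI-H_k)}=y-a-\sum_j\frac{t_j}{y-\mu_j}.$$
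At $y=x_{k+1}$ we have $r(y)\ge y-a-t\varphi_k\ge x-a>0$, so $y>\omega(A_{k+1})$. Furthermore,
$$\Delta:=\varphi_k-G_k(y)\ge G_k(x_k)-G_k(y)\ge\frac t{x-a}\sum_j\frac1{(y-\mu_j)^2}.$$
It follows that $0<r'(y)\le1+(x-a)\Delta$. Consequently
$$G_{k+1}(y)=G_k(y)+\frac{r'(y)}{r(y)}\le\varphi_k-\Delta+\frac1{x-a}+\Delta=\varphi_{k+1}.\qquad∎$$

**Proof of Corollary 1.** Write $g=g(L)$ and $c=c(L)$. Let $\mathbf v$ be a real unit vector with $L^\top\mathbf v=0$. Then $\|L\mathbf v\|^2=\mathbf v^\top\Gamma(L)\mathbf v\le c$. By Lemma 1 and (4), $\bar L_s\succeq\gamma I$ with $\gamma=g-\sqrt{(n-2)c}>g/2$. Thus
$$\gamma\|Q\mathbf v\|\le\|\bar LQ\mathbf v\|=\|QL\mathbf v\|\le\sqrt c,$$
and so $\|Q\mathbf v\|<1/\sqrt n$.

Up to a change of sign, $\mathbf v=a\mathbf 1/\sqrt n+Q^\top Q\mathbf v$ with $a>\sqrt{1-1/n}$. Each column of $Q$ has norm $\sqrt{1-1/n}$, so each entry of $Q^\top Q\mathbf v$ has modulus less than $a/\sqrt n$. Hence $\mathbf v$ is positive, and so is $\lim_{t\to\infty}e^{-Lt}=\mathbf 1\mathbf v^\top/(\mathbf v^\top\mathbf 1)$. ∎

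## APPENDIX C: SCHATTEN NORMS

We use two identities. Taking the trace in (9), and recalling that $\mathrm{tr}\,\Gamma(A)=0$, gives
$$\|X_k\|_2^2=\sum_{i\le k}[\Gamma(A)]_{ii}\le\min\Big\{\tfrac12\|\Gamma(A)\|_1,\ k\|\Gamma(A)\|,\ (d-k)\|\Gamma(A)\|\Big\}.\tag{14}$$
Direct expansion gives
$$A^*A_s+A_sA=2A_s^2+\tfrac12\Gamma(A).\tag{15}$$

**Proof of Theorem 4.** Let $d=n-1$. If $A$ is normal there is nothing to prove, so assume it is not.

*Step 1: (7) for $p=1$.* Let $N$ be the strictly lower triangular part of $A$. It suffices to bound $|\mathbf x^*N\mathbf x|$ for unit vectors $\mathbf x$. By continuity we may assume that all $\pi_i=|x_i|^2$ are positive.

Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $\pi_i$, with midpoints $t_i$. By (14),
$$\sum_{i>j}(t_i-t_j)|N_{ij}|^2=\sum_{k<d}(t_{k+1}-t_k)\|X_k\|_2^2\le\tfrac12\|\Gamma(A)\|_1.$$
By Jensen's inequality,
$$\sum_{i>j}\frac{\pi_i\pi_j}{t_i-t_j}\le\sum_{i>j}\int_{I_i}\!\int_{I_j}\frac{ds'\,ds}{s-s'}=-\sum_i\pi_i\log\pi_i\le\log d.$$
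To check the equality, note that the integral over two adjacent intervals of lengths $a,b$ is $(a+b)\log(a+b)-a\log a-b\log b$. With $a=\pi_1+\dots+\pi_{i-1}$ and $b=\pi_i$, the sum over $i$ telescopes.

The Cauchy–Schwarz inequality now gives $|\mathbf x^*N\mathbf x|^2\le\frac12\|\Gamma(A)\|_1\log d$. Lemma 1 completes the step.

*Step 2: (7) for $p=\infty$.* Scale so that $\|\Gamma(M)\|=1$, and let $k=\lfloor n/2\rfloor$. Put $M$ in lower triangular Schur form with $\zeta$ in position $k+1$.

Let $M_1$ and $M_2$ be the diagonal blocks before and after this position. Both have order at most $n/2$, and their eigenvalues are eigenvalues of $A$. By (9) and its analogue for trailing blocks, $\Gamma(M_1)\preceq I$ and $\Gamma(M_2^*)\preceq I$. Theorem 1 gives
$$\omega(M_1),\ \omega(M_2)\le y:=\alpha(A)+\sqrt{n/2}.$$
So the Hermitian part of $\mathrm{diag}(M_1,\zeta,M_2)$ has at most one eigenvalue above $y$.

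By (14), applied to the corners of $M$ at $k$ and $k+1$, the squared Frobenius distance of this Hermitian part from $M_s$ is at most $(n-1)/2$. Cauchy interlacing and the Hoffman–Wielandt inequality give
$$\sum_{j\ge2}(\mu_j(A)-y)_+^2\le\sum_{j\ge2}(\mu_j(M)-y)_+^2\le n/2.\tag{16}$$

Next, every $x\in(\alpha(A),\omega(A))$ lies within $1/\sqrt2$ of an eigenvalue of $A_s$. Suppose not, and put $B=A-xI$. Since $\|\Gamma(A)\|\le2$ by Lemma 1, identity (15) gives $B^*B_s+B_sB\succ0$. As $B$ is Hurwitz, Lyapunov's theorem gives $B_s\prec0$. This contradicts $x<\omega(A)$.

It follows that whenever $\mu_j(A)>y+\sqrt2$, the next eigenvalue exists and is at least $\mu_j(A)-\sqrt2$. Let $\eta=\omega(A)-y-\sqrt2$. If $\eta>0$, the left side of (16) is at least
$$\sum_{i\ge0}(\eta-i\sqrt2)_+^2\ge\frac{\eta^3}{3\sqrt2}.$$
Thus $\eta\le1.3\,n^{1/3}$, and $\omega(A)\le y+3n^{1/3}$.

*Step 3: an embedding inequality.* Let $N$ be strictly lower triangular of order $d$, and suppose all its corners have squared Frobenius norm at most $\Sigma$. We claim that, for $2\le r<\infty$,
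$$\|N\|_r\le\frac{2}{1-2^{-1/r}}\,d^{1/r}\sqrt\Sigma.\tag{17}$$
For $\ell\ge0$, let $N^{(\ell)}$ retain the entries with $2^\ell\le i-j<2^{\ell+1}$. Summing over the corners gives $\sum(i-j)|N_{ij}|^2\le d\Sigma$. Hence $\|N^{(\ell)}\|_2^2\le2^{-\ell}d\Sigma$.

Partition the indices into consecutive groups of size $2^\ell$. Then $N^{(\ell)}$ occupies two block subdiagonals, and each block lies in a corner. Hence $\|N^{(\ell)}\|\le2\sqrt\Sigma$. Summing the bounds $\|N^{(\ell)}\|_r\le\|N^{(\ell)}\|_2^{2/r}\|N^{(\ell)}\|^{1-2/r}$ over $\ell$ proves (17).

*Step 4: (7) for $1<p<\infty$.* Let $1/p+1/q=1$. Shift and scale so that $\alpha(A)=0$ and $\|\Gamma(A)\|_p=1$. By Lemma 1, it suffices to bound $\omega(A)$ by a multiple of $d^{1/(2q)}$ depending only on $p$. For $\beta>0$, put
$$F=e^{\beta A},\qquad Z(\beta)=\Big(\frac1d\sum_je^{2q\beta\mu_j(A)}\Big)^{1/(2q)}.$$
We derive a reverse Hölder inequality for $Z$ and iterate it, as in Moser's method [13].

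Duhamel's formula, used twice, gives
$$\Gamma(F)=\int_0^\beta\!\!\int_0^\beta e^{sA^*}e^{tA}\,\Gamma(A)\,e^{(\beta-t)A}e^{(\beta-s)A^*}\,dt\,ds.$$
Every square matrix $B$ satisfies $\|e^B\|_r\le\|e^{B_s}\|_r$ for $r\ge1$ [14, Theorem IX.3.1]. Apply Hölder's inequality with exponent $p$ for $\Gamma(A)$ and exponent $2q\beta/\theta$ for an exponential of duration $\theta$. The four durations sum to $2\beta$, so
$$\|\Gamma(F)\|_1\le\beta^2d^{1/q}Z(\beta)^2.$$
The matrix $F$ is lower triangular, with diagonal entries of modulus at most $1$. By (14) and (17), there is $K\ge1$, depending only on $p$, such that
$$d^{-1/(4q)}\|F\|_{4q}\le1+K\beta\,d^{1/(2q)}Z(\beta).\tag{18}$$

For a lower bound, let $\mathbf v_j$ be orthonormal eigenvectors of $A_s$ and set $\phi(t)=\log\|e^{tA}\mathbf v_j\|$. With $\mathbf z=e^{tA}\mathbf v_j/\|e^{tA}\mathbf v_j\|$, we have $\phi'=\mathbf z^*A_s\mathbf z$. By (15),
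$$\phi''=2\|A_s\mathbf z\|^2-2(\mathbf z^*A_s\mathbf z)^2+\tfrac12\mathbf z^*\Gamma(A)\mathbf z\ge-\tfrac12.$$
Hence $\|F\mathbf v_j\|\ge e^{\beta\mu_j(A)-\beta^2/4}$. By convexity, $\|F\|_{4q}^{4q}\ge\sum_j\|F\mathbf v_j\|^{4q}$. For $\beta\le1$, the left side of (18) is therefore at least $\frac12Z(2\beta)^{1/2}$.

Put $\beta_0=(4Kd^{1/(2q)})^{-1}$. Together with the Cauchy–Schwarz inequality, we obtain
$$Z(\beta)\le Z(2\beta)^{1/2}\le2+\frac\beta{2\beta_0}Z(\beta),\qquad0<\beta\le1.$$
In particular, $Z(\beta_0)\le4$.

Let $\beta_j=2^j\beta_0$ and $Y_j=\max\{1,Z(\beta_j)\}$. As long as $\beta_j\le1$, we have $Y_{j+1}\le(2^{j+2}Y_j)^2$. At the first $j$ with $\beta_j>1$, this gives
$$2^{-j}\log Y_j\le\log4+\sum_{i\ge0}(i+2)2^{-i}\log2=8\log2.$$
Since $Z(\beta_j)\ge d^{-1/(2q)}e^{\beta_j\omega(A)}$, we conclude that
$$\omega(A)\le\frac{8\log2}{\beta_0}+\log d^{1/(2q)}\le(23K+1)\,d^{1/(2q)}.$$

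*Step 5: proof of (8).* Let $w(A)=\max_\theta\omega(e^{i\theta}A)$ be the numerical radius. Applying (7) to $e^{i\theta}M$ gives $w(A)\le\rho(A)+\kappa_p(n)\|\Gamma(M)\|_p^{1/2}$. By Lemma 1 and $2\sqrt2<3$, it remains to show that
$$\|A\|\le w(A)+2\|\Gamma(A)\|^{1/2}.$$
Scale so that $\|A\|=1$ and put $\varepsilon=\|\Gamma(A)\|$. The claim is trivial unless $0<\varepsilon\le1/4$.

The matrix $D=I-A^*A$ satisfies
$$A^*DA\preceq A^*(I-AA^*)A+\varepsilon I=D-D^2+\varepsilon I\preceq D+\varepsilon I.$$
Take a unit vector with $D\mathbf v=0$. By induction,
$$\|A^j\mathbf v\|^2-\|A^{j+1}\mathbf v\|^2=(A^j\mathbf v)^*D\,A^j\mathbf v\le j\varepsilon.$$
For $k=\lceil\varepsilon^{-1/2}\rceil$, this gives $\|A^k\|^2\ge1-\varepsilon k(k-1)/2\ge1/4$.

Berger's power inequality $w(A^k)\le w(A)^k$ [15] implies $\|A^k\|\le2w(A)^k$. Therefore $w(A)\ge4^{-1/k}\ge1-2\sqrt\varepsilon$. ∎

**Proof of Theorem 5.** Theorem 4 and part 1 of Lemma 2 give $\tau_p(n)\ge\kappa_p(n)^{-2}$. In discrete time they give the lower bound $(\kappa_p(n)+3)^{-2}$, which has the same asymptotics.

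For the upper bounds, let $N\ne0$ be real and strictly lower triangular of order $d=n-1$, so that $\omega(N)>0$. Apply Lemma 2 to $N-\omega(N)I$ in continuous time and to $N/\omega(N)$ in discrete time. The resulting pairs are weight balanced, and EEP or EDS. They show that the threshold is at most
$$\|\Gamma(N)\|_p/\omega(N)^2.\tag{19}$$

For $p>1$, let the only nonzero entries of $N$ be $N_{k+1,k}=\sqrt{\min\{k,d-k\}}$. Then $\Gamma(N)$ is diagonal with entries in $\{-1,0,1\}$, so $\|\Gamma(N)\|_p\le d^{1/p}$. Testing with the normalized indicator of the $\lfloor\sqrt d\rfloor$ central coordinates gives $\omega(N)\ge(1-o(1))\sqrt{d/2}$. So (19) is at most $(2+o(1))\,n^{1/p-1}$.

For $p=1$, take the classical triangular Hilbert matrix, with $N_{ij}=1/(i-j)$ for $i>j$. Put $s=\sum_{k<d}1/k$. Testing with $\mathbf 1/\sqrt d$ gives $\omega(N)\ge s-1$.

Let $T$ be the convolution operator on $\ell^2(\mathbb Z)$ with coefficients $1/k$ for $1\le k<d$. Let $P$ be the projection onto the coordinates $1,\dots,d$. Then $T$ is normal and $N=PTP$. Hence
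$$\Gamma(N)=VV^*-Y^*Y,\qquad V=PT(I-P),\quad Y=(I-P)TP.$$
Each of $V$ and $Y$ contains the entry $1/k$ exactly $k$ times. Thus $\|V\|_2^2=\|Y\|_2^2=s$ and $\|\Gamma(N)\|_1\le2s$. So (19) is at most $(2+o(1))/\log n$. ∎
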